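# A MATCHING PROOF THAT BOOTSTRAP AND RANDOMIZATION TESTS ARE ASYMPTOTICALLY EQUIVALENT

Claude

*Autonomous unpublished manuscript*

A short proof is given of Romano's theorem that bootstrap and randomization tests based on Kolmogorov-Smirnov type statistics are asymptotically equivalent. The data are matched with an independent sample, and the same random transformation is applied to both. This one construction handles the null hypothesis, alternatives, and the bootstrap, which is the case of nonrandom data. No central limit theorem for permuted or conditioned variables is needed. The argument also shows that the two resampling distributions are close in $L_1$, uniformly over all data sets. It covers tests of independence, rotational invariance, exchangeability, and homogeneity.

*Key Words:* bootstrap, coupling, matching, randomization tests, Vapnik-Cervonenkis classes.

## SECTION 1. INTRODUCTION

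The purpose of this paper is to simplify the proof of the main theorem of Romano (1987, 1989). In the numbering of the 1987 report, this is Proposition 2.3 together with Propositions 3.1-3.4, which establish its conclusions in four testing problems and contain nearly all of the work.

The problems have the following form. A data set $x=(x_{ij})$ is an array with $n\ge2$ rows and $d$ columns. Its rows $x_i$ lie in $\mathcal X=\mathcal X_1\times\cdots\times\mathcal X_d$ and have empirical measure $\hat P_n$. Except when testing independence, we take $d=1$. A map $\tau$ sends each law $Q$ on $\mathcal X$ to a law satisfying the null hypothesis. The test statistic is
$$T_n(x)=\|S_n(x)\|,$$
the supremum norm of a process with a countable index set. Typically $S_n(x)(V)=n^{1/2}(\hat P_n-\tau\hat P_n)(V)$, with $V$ in a Vapnik-Cervonenkis (V.C.) class $\mathbf V$. As in Romano's paper, all V.C. classes are countable. The $j$th marginal of $Q$ is written $Q_j$.

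**Example 1, Testing Independence.** Here $\tau Q=Q_1\times\cdots\times Q_d$. The process is $n^{1/2}(\hat P_n-\tau\hat P_n)$, indexed by the rectangles $A_1\times\cdots\times A_d$, where $A_j$ ranges over a V.C. class $\mathbf V_j$.

### 1.1 Bootstrap Test.

When the rows are i.i.d. $P$, let $L_n(P)$ be the law of $S_n$ and $J_n(\cdot,P)$ the distribution function of $T_n$. The bootstrap distribution is
$$B_n(t,x)=J_n(t,\tau\hat P_n).$$
Fix $\alpha\in(0,1)$. The test rejects when $T_n$ exceeds a $1-\alpha$ quantile $b_n$ of $B_n$.

### 1.2 Randomization Test.

Let $G$ be a random transformation of data sets, independent of the data, which preserves their law under the null hypothesis. In Example 1, $G$ applies independent uniform permutations to the columns. The randomization distribution is
$$R_n(t,x)=\Pr\{T_n(Gx)\le t\}.$$
Let $r_n$ be a $1-\alpha$ quantile of $R_n$. The test rejects if $T_n>r_n$, accepts if $T_n<r_n$, and may randomize at equality.

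Romano's theorem states that, under the null hypothesis and under fixed or convergent alternatives, the data $X$ satisfy
$$\sup_t|B_n(t,X)-R_n(t,X)|\to0\quad\text{and}\quad b_n-r_n\to0\qquad\text{in probability},\tag{1.1}$$
and that the two tests have the same limiting power.

The proof below has two steps. First, a fresh i.i.d. sample can be rearranged so that each relevant set separates only a small fraction of the data from their partners in that sample. Second, two arrays so matched give nearly the same statistic once the same $G$ is applied to both. Since $G$ erases the rearrangement, $R_n$ is close to the distribution of $T_n$ for an i.i.d. null sample. The rows of the data need not be identically distributed. They may therefore be constants, and then the null sample is a bootstrap sample. Section 2 states the general results, section 3 applies them, and section 4 contains the proofs.

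Romano's own argument verifies the criterion of Hoeffding (1952), by proving joint weak convergence of two randomized processes separately in each example. It takes the bootstrap limit from Romano (1986). Later treatments prove functional limit theorems for particular resampling schemes. See Præstgaard (1995) and van der Vaart and Wellner (1996, section 3.7) for two samples, Dümbgen (1994) and Han (2024) for permutation processes, and Dobler (2019) for groups acting on each observation. None of these results is used here. From empirical process theory we take only the entropy bound and the Donsker theorem for independent observations, which the bootstrap half of the theorem calls for in any case.

The closest precedents for the method are two couplings. Hájek (1961) compares a real-valued permutation sum with a sum sampled with replacement. Chung and Romano (2013) couple $k$ samples with an i.i.d. sample from their mixture so that most observations coincide, and then use a contiguity argument. Such coincidence is impossible for the bootstrap, which omits about a fraction $1/e$ of the data. The change made here is to require agreement only one set at a time.

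## SECTION 2. ASYMPTOTIC RESULTS

Given V.C. classes $\mathbf C_j$ in $\mathcal X_j$, define the mismatch of two arrays by
$$\rho(x,y)=\max_j\sup_{A\in\mathbf C_j}\ \frac1n\,\#\{i:1_A(x_{ij})\ne1_A(y_{ij})\}.$$
The letter $K$ denotes constants that may depend on the testing problem, but not on $n$, the data, or their law. The following two conditions will be verified in all four examples.

**Condition I.** (a) Permuting the entries of $x$ within columns does not change the law of $S_n(Gx)$. (b) If the rows of $Z$ are i.i.d. $Q_1\times\cdots\times Q_d$, then the rows of $GZ$ are i.i.d. $\tau Q$.

**Condition II.** For all $x$ and $y$, $\ E\|S_n(Gx)-S_n(Gy)\|\le K\rho(x,y)^{1/4}$.

The *average law* of $n$ random variables is the arithmetic mean of their laws. For distribution functions, write $\|F-F'\|_1=\int|F(t)-F'(t)|\,dt$.

**Proposition 2.1.** *Assume Conditions I and II. There are numbers $\varepsilon_n\to0$ with the following property. Whenever $X$ has independent rows with average law $Q$, one can construct a process $\tilde S_n$, independent of $X$ and with law $L_n(\tau Q)$, such that*
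$$E\|S_n(GX)-\tilde S_n\|\le\varepsilon_n.\tag{2.1}$$
*Consequently,*
$$E\|R_n(\cdot,X)-J_n(\cdot,\tau Q)\|_1\le\varepsilon_n\tag{2.2}$$
*and*
$$\sup_x\|R_n(\cdot,x)-B_n(\cdot,x)\|_1\le\varepsilon_n.\tag{2.3}$$

**Proposition 2.2.** *Assume Conditions I and II. Let $X$ have independent rows with average law $Q_n$. Suppose $J_n(\cdot,\tau Q_n)$ converges weakly to a continuous distribution function $J$ which is strictly increasing on $[0,\infty)$. Put $b=J^{-1}(1-\alpha)$.*

*(i) In probability, $R_n(\cdot,X)$ and $B_n(\cdot,X)$ converge uniformly to $J$, and $r_n$ and $b_n$ converge to $b$. In particular, (1.1) holds.*

*(ii) Suppose also that $\Pr\{T_n(X)\ge t\}\to H(t)$ for all $t$, where $H$ is continuous at $b$ (possibly $H\equiv1$). Then, with probability tending to one, the two tests agree and neither randomizes. Both have limiting power $H(b)$.*

**Remark 2.1.** Romano uses the distance $d_{\mathbf V}(P,Q)=\sup_{V,W\in\mathbf V}|(P-Q)(V\cap W)|$ and the following conditions.

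- A: if null laws $P_n$ tend to a null law $P$ in $d_{\mathbf V}$, then $J_n(\cdot,P_n)$ tends to a continuous, strictly increasing $J(\cdot,P)$.
- B: in the same situation, $L_n(P_n)$ tends to a Gaussian law $L(P)$.
- C: $\tau$ is continuous in $d_{\mathbf V}$.
- E: for independent $G$ and $G'$, the processes $S_n(GX)$ and $S_n(G'X)$ are asymptotically independent, each with law $L(\tau Q)$.

If $d_{\mathbf V}(Q_n,Q)\to0$, then A and C give the convergence assumed in Proposition 2.2. Condition E, whose verification is his main task, is no longer needed. It is in fact a by-product of B and C: carrying out the construction in (2.1) twice, independently given $X$, approximates the two processes by an exactly independent pair with law $L_n(\tau Q_n)$.

**Remark 2.2.** Romano's Proposition 2.3 itself concerns an arbitrary problem in which A-C and E are *assumed*, with rows i.i.d. $Q_n$ and $Q_n\to Q$. (We read this convergence in $d_{\mathbf V}$, as his examples and Condition C require.) For completeness, here is that deduction, for which no novelty is claimed. Let $J=J(\cdot,\tau Q)$. As Hoeffding (1952) observed, E makes the first two moments of $R_n(t,X)$ tend to $J(t)$ and $J(t)^2$, so $R_n(t,X)\to J(t)$ in probability. By (4.1) below, $d_{\mathbf V}(\hat P_n,Q)\to0$ in probability, so A and C give $B_n(t,X)\to J(t)$ in probability. These two limits are (4.2), from which (i) and (ii) are derived in section 4.

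## SECTION 3. EXAMPLES

We now specify $G$, $S_n$ and the classes $\mathbf C_j$ in each problem. When $d=1$, we write $\mathbf C$ for $\mathbf C_1$.

**Example 1, Testing Independence, continued.** Take $\mathbf C_j=\mathbf V_j$.

In the next two examples, $G$ applies independent copies $g_i$ of a random map $g$ to the rows. The law $\tau Q$ is that of $g\xi$ when $\xi$ has law $Q$, and
$$S_n(x)(h)=n^{-1/2}\sum_i h(x_i),\qquad\text{where } Eh(gs)=0\text{ for every }s\in\mathcal X.\tag{3.1}$$

**Example 2, Testing for Rotational Invariance.** Let $\mathcal X=\mathbb R^p$ and $gs=|s|\theta$, where $\theta$ has the uniform law $\mu$ on the unit sphere. Let $A$ and $B$ range over V.C. classes in the sphere and in $[0,\infty)$. Put
$$\tilde B=\{s\ne0:|s|\in B\},\qquad V=\{s\in\tilde B:s/|s|\in A\}.$$
Then $n^{1/2}(\hat P_n-\tau\hat P_n)(V)$ has the form (3.1) with $h=1_V-\mu(A)1_{\tilde B}$, and
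$$h(gs)=[1_A(\theta)-\mu(A)]\,1_{\tilde B}(s).\tag{3.2}$$
Let $\mathbf C$ consist of the sets $\tilde B$.

**Example 3, Testing Exchangeability.** Let $\mathcal X=\mathcal Y^q$, for any $q\ge2$, and let $g$ be a uniform permutation of the $q$ coordinates. In (3.1), take $h(s)=1_V(s)-1_V(\sigma s)$, where $V$ ranges over a V.C. class $\mathbf V$ and $\sigma$ over the coordinate permutations. Then
$$h(gs)=1_V(gs)-1_V(\sigma gs).\tag{3.3}$$
Let $\mathbf C$ consist of the sets $\sigma V$. Romano proves the case $q=2$, where his statistic is half of this one.

**Example 4, Testing Homogeneity of $k$ Samples.** The rows are divided into $k$ blocks of sizes $n_l$, with empirical measures $\hat P_n^{(l)}$. For $V$ in a V.C. class $\mathbf V$, put
$$S_n(x)(V,l)=c_{n,l}\,n^{1/2}(\hat P_n-\hat P_n^{(l)})(V),$$
where $n_l/n\to\lambda_l\in(0,1)$ and $c_{n,l}\to c_l>0$. Here $G$ is a uniform permutation of the rows and $\mathbf C=\mathbf V$. We take $\tau Q=Q$, since passing to the average law already pools the samples.

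**Proposition 3.1.** *Conditions I and II hold in Examples 1-4.*

Only the limit for i.i.d. null samples remains to be identified. Put
$$D(P,Q)=\max_j\sup_{A,B\in\mathbf C_j}|(P_j-Q_j)(A\cap B)|.$$

**Proposition 3.2.** *In Examples 1-4, if $D(Q_n,Q)\to0$, then $L_n(\tau Q_n)$ converges weakly to a tight centered Gaussian law $L(\tau Q)$. Unless this is the law of the zero process, the distribution function $J(\cdot,\tau Q)$ of its norm is continuous, and strictly increasing on $[0,\infty)$.*

**Corollary 3.1 (Romano's theorem).** *In Examples 1-3, let the rows be i.i.d. $Q_n$, with $D(Q_n,Q)\to0$. In Example 4, let the blocks be independent samples from laws $Q_n^{(l)}$, with $D(Q_n^{(l)},Q^{(l)})\to0$, and put $Q=\sum\lambda_lQ^{(l)}$. Suppose $L(\tau Q)$ is not zero. Then the conclusions of Proposition 2.2 hold with $J=J(\cdot,\tau Q)$.*

*For laws not depending on $n$, both tests have limiting level $\alpha$ under the null hypothesis. They are consistent against every alternative under which some coordinate of $n^{-1/2}S_n$ has a nonzero limit. This includes all alternatives if $\mathbf V$ determines measures.*

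**Remark 3.1.** That $L(\tau Q)$ is not zero is part of Romano's Condition A, and it cannot be dropped when the laws vary with $n$. To see this, take two samples of equal size from the Bernoulli$(1/n)$ law, with $\mathbf V=\{\{1\}\}$. With probability tending to $1/e$, the data contain exactly one 1. In that case $R_n(0,X)=0$, whereas $B_n(0,X)\ge1/4$.

For fixed laws, the excluded case is trivial. In Examples 2 and 3, it means that each $h$ vanishes $\tau Q$-almost surely. In Example 4, it means that each $Q(V)$ is 0 or 1. In Example 1, with $p_j=Q_j(A_j)$, the limiting variance is
$$\sum_{|I|\ge2}\ \prod_{j\in I}p_j(1-p_j)\prod_{j\notin I}p_j^2,\tag{3.4}$$
so it means that, for each rectangle, some $p_j$ is 0 or at most one differs from 1. In every case both resampled statistics vanish almost surely. Thus (1.1) and consistency still hold.

**Remark 3.2.** For fixed laws the choice of distance is immaterial, and in Example 4, $D=d_{\mathbf V}$. In Examples 1-3, $D\le d_{\mathbf V}$ whenever the sets $\{s:s_j\in A\}$, $A\in\mathbf C_j$, belong to $\mathbf V$ or are pointwise limits of its members, as happens for quadrants. Some such convention is implicit in Romano's Conditions A and C, since for a single rectangle $d_{\mathbf V}$ does not control (3.4). For any other class satisfying A and C, Propositions 2.2 and 3.1 give his conclusions directly, by Remark 2.1.

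## SECTION 4. PROOFS

We first state the standard facts to be used, with references to van der Vaart and Wellner (1996), abbreviated VW.

A uniformly bounded class of functions is of *V.C. type* if, for some $K$ and $v$, its $L_2(P)$ covering numbers are at most $(K/\epsilon)^v$ for all $P$ and all $\epsilon\le1$. Indicators of a V.C. class have this property (VW, Theorem 2.6.4), as do bounded families of constants. The property is preserved by sums, products, finite unions, subclasses, and composition with a fixed map, and the new constants depend only on the old ones. Vectors in $\mathbb R^n$ are regarded as functions on $\{1,\dots,n\}$. Let $\mathbf F$ be a countable class of V.C. type.

*Entropy bound.* Let $\xi_1,\dots,\xi_m$ be independent, with $m\le n$, and let $0\le\delta\le1$. Suppose that, for every outcome and every $f\in\mathbf F$, at most $\delta n$ of the values $f(\xi_i)$ are nonzero. Then
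$$E\sup_{f\in\mathbf F}\Big|n^{-1/2}\sum_i[f(\xi_i)-Ef(\xi_i)]\Big|\le K\delta^{1/4}.\tag{4.1}$$
Indeed, the vectors $n^{-1/2}(f(\xi_i))_{i\le m}$ have length at most $K\delta^{1/2}$. Symmetrization and Dudley's inequality (VW, Lemma 2.3.6 and Corollary 2.2.8) bound the left side by $K\int_0^{K\sqrt\delta}\{\log(1+(K/\epsilon)^v)\}^{1/2}d\epsilon$, and the integrand is at most $K\epsilon^{-1/2}$.

*Donsker theorem.* Suppose $P_nf\to Pf$ and $P_n(ff')\to P(ff')$, uniformly in $f,f'\in\mathbf F$. Then the empirical process of $m_n\to\infty$ i.i.d. observations from $P_n$ converges weakly in $\ell^\infty(\mathbf F)$ to a tight $P$-Brownian bridge (VW, section 2.8.3).

**Proof of Proposition 2.1.** Let $Z$ have rows i.i.d. $Q_1\times\cdots\times Q_d$, with $X$, $Z$ and $G$ independent. The $j$th columns of $X$ and $Z$ both have average law $Q_j$. By Lemma 4.1 below, the entries of $Z$ can be permuted within columns, in a way depending on $(X,Z)$, to give an array $Z'$ with $E\rho(X,Z')\le\eta_n$. Here $\eta_n\to0$ depends only on the classes $\mathbf C_j$. Put
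$$\tilde S_n=S_n(GZ').$$
By Condition I(a), $\tilde S_n$ and $S_n(GZ)$ have the same conditional law given $(X,Z)$. By I(b), the conditional law of $\tilde S_n$ given $X$ is therefore $L_n(\tau Q)$. Condition II and Jensen's inequality give (2.1), with $\varepsilon_n=K\eta_n^{1/4}$.

If $T$ and $T'$ have distribution functions $F$ and $F'$, then
$$\|F-F'\|_1\le E\int|1(T\le t)-1(T'\le t)|\,dt=E|T-T'|.$$
Applying this to $T_n(GX)$ and $\|\tilde S_n\|$, conditionally on $X$, gives (2.2). Finally, let $X$ be the constant array $x$. Its rows are independent with average law $\hat P_n$, so (2.2) becomes (2.3). ∎

**Lemma 4.1.** *Let $\mathbf C$ be a V.C. class. Let $U_1,\dots,U_n$ be independent with average law $P$, and let the same be true of $W_1,\dots,W_n$. There is a permutation $\sigma$, depending measurably on the two samples, such that*
$$E\sup_{A\in\mathbf C}\frac1n\#\{i:1_A(U_i)\ne1_A(W_{\sigma(i)})\}\le\eta_n,$$
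*where $\eta_n\to0$ depends only on $\mathbf C$.*

**Proof of Lemma 4.1.** Fix $\epsilon>0$. Choose at most $N(\epsilon)$ sets in $\mathbf C$ so that each $A\in\mathbf C$ satisfies $P(A\triangle A^*)\le\epsilon$ for one of them, $A^*$. The bound $N(\epsilon)$ does not depend on $P$. These sets cut the space into at most $2^{N(\epsilon)}$ cells. Within each cell, pair $U$'s with $W$'s in order of index for as long as possible. Then pair the leftover points in order of index.

The two counts in a cell have the same mean, and each has variance at most $n/4$. Hence the expected fraction of leftover pairs is at most $2^{N(\epsilon)}n^{-1/2}$.

A pair lying in one cell is not separated by $A^*$. So it can be separated by $A$ only if one of its points lies in $A\triangle A^*$. By (4.1) with $\delta=1$, the empirical measure $\hat P$ of either sample satisfies $E\sup_A\hat P(A\triangle A^*)\le\epsilon+Kn^{-1/2}$.

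The expectation in the lemma is thus at most $2\epsilon+(2^{N(\epsilon)}+2K)n^{-1/2}$. Let $\epsilon$ tend to zero sufficiently slowly with $n$. ∎

**Proof of Proposition 2.2.** Write $J_n$ for $J_n(\cdot,\tau Q_n)$. By monotonicity, for any distribution function $F$ and any $\eta>0$,
$$J_n(t-\eta)-\eta^{-1}\|F-J_n\|_1\le F(t)\le J_n(t+\eta)+\eta^{-1}\|F-J_n\|_1.$$
Thus (2.2), (2.3) and the continuity of $J$ give, for each $t$,
$$R_n(t,X)\to J(t)\quad\text{and}\quad B_n(t,X)\to J(t)\qquad\text{in probability}.\tag{4.2}$$
Uniformity follows by using a finite grid on which $J$ has small increments. The quantiles converge because $J(b-\eta)<1-\alpha<J(b+\eta)$. This proves (i).

When $r_n$ and $b_n$ are within $\eta$ of $b$ and $T_n$ is not, both test functions equal $1(T_n\ge b)$. By (i) and the continuity of $H$ at $b$, the upper limit of the probability that this fails tends to zero with $\eta$. This proves (ii). ∎

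**Proof of Proposition 3.1.** In Examples 1 and 4, Condition I holds because a uniform permutation composed with a fixed one is uniform, and because permuting an i.i.d. column preserves its law. In Examples 2 and 3, I(a) holds because the $g_i$ are i.i.d. and $S_n$ is symmetric in the rows, while I(b) is the definition of $\tau$. For Condition II, fix $x$ and $y$ and write $\rho=\rho(x,y)$.

*Examples 2 and 3.* The terms $h(g_ix_i)-h(g_iy_i)$ are independent and have mean zero. In Example 2, at most $\rho n$ of them are nonzero, by (3.2). In Example 3, at most $q!\,\rho n$ are nonzero, by (3.3). Apply (4.1) with $\xi_i=(g_ix_i,g_iy_i)$.

The other two examples reduce to the scaled sample covariance
$$\Gamma(u,w)=n^{1/2}(\overline{uw}-\bar u\,\bar w),\qquad u,w\in\mathbb R^n,$$
which is bounded in Lemma 4.2 below. Here products are coordinatewise and bars denote averages. Write $u^\pi=(u_{\pi(i)})_{i\le n}$.

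*Example 4.* Let $u_i=1_V(x_i)-1_V(y_i)$, let $w$ be the indicator of block $l$, and let $\pi$ be the permutation defining $G$. Then
$$[S_n(Gx)-S_n(Gy)](V,l)=-c_{n,l}(n/n_l)\,\Gamma(u^\pi,w).$$
The coefficient is bounded, and Lemma 4.2 applies with $\delta=\rho$.

*Example 1.* Let $a_j$ be the vector of values of $1_{A_j}$ along column $j$ of $Gx$. Put
$$M_r=n^{1/2}(\overline{a_1\cdots a_r}-\bar a_1\cdots\bar a_r).$$
Then $M_1=0$, $M_d=S_n(Gx)(A_1\times\cdots\times A_d)$, and
$$M_r=\Gamma(a_r,a_1\cdots a_{r-1})+\bar a_rM_{r-1}.\tag{4.3}$$
Condition on the first $r-1$ permutations and apply Lemma 4.2 with $\delta=1$. By induction, $E\|M_r\|\le K$ for all $r\le d$.

Suppose now that $x$ and $y$ differ only in column $d$, and let $\pi$ be the permutation of that column. Put $u_i=1_{A_d}(x_{id})-1_{A_d}(y_{id})$. By (4.3),
$$[S_n(Gx)-S_n(Gy)](A_1\times\cdots\times A_d)=\Gamma(u^\pi,a_1\cdots a_{d-1})+\bar u\,M_{d-1}.$$
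The vector $u$ has at most $\rho n$ nonzero entries, and $|\bar u|\le\rho$. By Lemma 4.2, again applied conditionally, the expected supremum is at most $K\rho^{1/4}+K\rho\le2K\rho^{1/4}$. By symmetry, the same holds for any other column. In general, pass from $x$ to $y$ one column at a time. ∎

The next lemma is a symmetrization inequality of the kind proved by Dümbgen (1998). Its proof uses the device, due to Hoeffding (1963), of averaging over pairings. Kim, Balakrishnan and Wasserman (2022) similarly use pairings and random swaps for permuted U-statistics.

**Lemma 4.2.** *Let $u$ and $w$ range over countable families of V.C. type in $\mathbb R^n$, and suppose each $u$ has at most $\delta n$ nonzero entries, where $\delta\le1$. If $\pi$ is a uniform permutation, then*
$$E\sup_{u,w}|\Gamma(u^\pi,w)|\le K\delta^{1/4},$$
*where $K$ depends only on the bounds and covering constants of the two families.*

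**Proof of Lemma 4.2.** Let $m=\lfloor n/2\rfloor$ and $\Delta_lu=u_{2l-1}-u_{2l}$. For a uniform permutation $\sigma$, independent of $\pi$,
$$E\sum_{l\le m}\Delta_lu^\sigma\,\Delta_lw^\sigma=\frac m{n(n-1)}\sum_{i,i'}(u_i-u_{i'})(w_i-w_{i'})=\frac{2m}{n-1}\,n^{1/2}\,\Gamma(u,w).$$
Apply this with $u^\pi$ in place of $u$. Since $2m\ge n-1$, Jensen's inequality gives
$$E\sup_{u,w}|\Gamma(u^\pi,w)|\le E\sup_{u,w}\Big|n^{-1/2}\sum_{l\le m}\Delta_lu^\kappa\,\Delta_lw^\sigma\Big|,$$
where $\kappa=\pi\circ\sigma$ is uniform and independent of $\sigma$.

Interchange $\kappa(2l-1)$ and $\kappa(2l)$ with probability $1/2$, independently for each $l$. This preserves the law of $(\kappa,\sigma)$ and multiplies the terms of the sum by independent random signs $e_l$. At most $\delta n$ of the terms are nonzero. Now apply (4.1), conditionally on $(\kappa,\sigma)$, with $\xi_l=(l,e_l)$. ∎

**Proof of Proposition 3.2.** Let the rows be i.i.d. $P_n=\tau Q_n$, and put $\nu_n=n^{1/2}(\hat P_n-P_n)$.

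In Example 1, the Donsker theorem applies to the rectangles with sides in $\mathbf C_j\cup\{\mathcal X_j\}$. Indeed, the intersection of two of them has probability $\prod_jQ_{n,j}(A_j\cap B_j)$, which converges uniformly. Telescoping gives, for $V=A_1\times\cdots\times A_d$,
$$S_n(V)=\nu_n(V)-\sum_j\nu_n\{s:s_j\in A_j\}\prod_{l<j}\hat P_{n,l}(A_l)\prod_{l>j}Q_{n,l}(A_l).$$
The $j$th coefficient tends to $\prod_{l\ne j}Q_l(A_l)$, uniformly in probability.

In Examples 2 and 3, $P_nh=0$, so $S_n(h)=\nu_nh$. By (3.2) and (3.3), $P_n(hh')$ is a linear combination of boundedly many numbers $Q_n(A\cap B)$, with $A,B\in\mathbf C$. Its coefficients are bounded and do not depend on $n$. Hence the Donsker theorem applies.

In Example 4, it applies to each of the independent processes $\nu_n^{(l)}=n_l^{1/2}(\hat P_n^{(l)}-P_n)$, and
$$S_n(V,l)=c_{n,l}\Big[\sum_r(n_r/n)^{1/2}\nu_n^{(r)}(V)-(n/n_l)^{1/2}\nu_n^{(l)}(V)\Big].$$

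In every case, Slutsky's lemma shows that $S_n$ converges weakly to a continuous linear image $\zeta$ of a tight centered Gaussian process.

The regularity of $J(t)=\Pr\{\|\zeta\|\le t\}$ is classical (see Tsirelson, 1975), and we recall the usual argument. For $t>0$, tightness implies that some ball of radius $t/2$ has probability $\beta>0$. If $\zeta'$ is an independent copy, then $(\zeta-\zeta')/\sqrt2$ has the law of $\zeta$, so $J(t)\ge\beta^2>0$. Gaussian measures in finite dimensions are log-concave (Prékopa, 1973). Applying this to cubes and exhausting the countable index set shows that $\log J$ is concave on $(0,\infty)$. It is therefore continuous there.

If some coordinate of $\zeta$ has positive variance, then $J(0)=0$ and $J(t)<1$ for all $t$. So $J$ is continuous everywhere. Moreover, $\log J$ is concave, nondecreasing and negative, with limit 0, so it cannot be constant on any interval. ∎

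**Proof of Corollary 3.1.** In Example 4, the average law $Q_n=\sum_l(n_l/n)Q_n^{(l)}$ satisfies $D(Q_n,Q)\to0$. In all four examples, then, Propositions 3.1 and 3.2 supply the hypotheses of Proposition 2.2.

Under a fixed null law, $H=1-J$, so the limiting level is $\alpha$. Under a fixed alternative, each coordinate of $n^{-1/2}S_n$ converges, by the law of large numbers, to its population value. If one such value is nonzero, then $T_n\to\infty$ in probability and $H\equiv1$. If $\mathbf V$ determines measures, these values all vanish only under the null hypothesis. ∎
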